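# Quasi-periodic Extremal Products and a Limit Formula to All Orders for the Joint Spectral Radius of Typical Small Smooth Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint spectral radius of $A+\varepsilon\mathcal B$, where $\varepsilon$ is small and $\mathcal B$ is a convex body of real $n\times n$ matrices with analytic, positively curved boundary. If $A$ has a simple dominant real eigenvalue, then a single matrix attains the joint spectral radius. For almost every other $A$, and for $\varepsilon$ in a set of density one at $0$, no finite product attains it. The best product of length at most $k$ then misses it by $k^{-4}$, up to logarithmic factors. These statements also hold for the ball of the spectral norm. For the same $A$ and $\varepsilon$, and any smooth positive density on an analytic body as above, we obtain a complete asymptotic expansion of the $p$-radius as $p\to\infty$. It yields formulas in Kronecker powers that converge to the joint spectral radius at any prescribed polynomial rate.

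## 1. Introduction

The joint spectral radius of Rota and Strang [24] is the largest growth rate of products of matrices from a given set. In robust control this set is usually infinite. A nominal matrix $A$ is perturbed at every time step by an unknown element of a ball or an ellipsoid $\varepsilon\mathcal B$, and the joint spectral radius of $A+\varepsilon\mathcal B$ determines the time-varying stability radius [25].

Two general formulas approach the joint spectral radius from below. The first, due to Berger and Wang [3], uses spectral radii of finite products. Lagarias and Wang [13] conjectured that every finite set has the *finiteness property*, meaning that some finite product gives the exact value. This is false [7, 11, 12], but Maesumi [16] conjectured that it is true for almost every finite set (see also [6]), and exact algorithms rely on the property [10]. For every finite set, the error of the best product of length at most $k$ decays faster than any power of $k$, by a theorem of Morris [17]. For general bounded sets, an inequality of Bochi [5] gives the error $O(1/k)$.

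The second formula uses the $p$-radius, which for even $p$ is computed from the spectral radius of a single matrix. Blondel and Nesterov [4] showed that it tends to the joint spectral radius of a finite set as $p\to\infty$. Ogura and Martin [21] extended this to a class of distributions on infinite sets with an invariant cone, and Morris [19] removed their assumptions. The limit formulas of [19, 21] give no asymptotic expansion.

Experience with finite sets suggests that the first formula is typically exact and that the second is slow. In this paper we show that small smooth sets behave differently. Let $\mathcal B$ be a convex body with analytic, positively curved boundary, and let $n\ge2$. For almost every $A$, and for $\varepsilon$ in a set of density one at $0$, we prove the following.

- The set $A+\varepsilon\mathcal B$ has the finiteness property if and only if the leading eigenvalue of $A$ is real. Otherwise the Berger–Wang formula has error $k^{-4}$, up to logarithmic factors (Theorem 4.1).
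- In both cases the $p$-radius of a smooth positive density has a complete asymptotic expansion. The limit formula can therefore be accelerated to any polynomial order (Theorem 5.1 and Corollary 5.2).

A segment has the same joint spectral radius as its two endpoints, so pairs of matrices correspond to one-dimensional ellipsoids. We also show that the analogue of Maesumi's conjecture fails for ellipsoids with any larger number of axes (Theorem 4.4).

The proofs rest on an invariant circle of extremal trajectories, which we construct by KAM theory. An analogy between the joint spectral radius and Lagrangian dynamics was developed in [18]. Our Newton scheme follows the Lagrangian method of Levi and Moser [15] and adjusts a parameter as in Arnold [2]. For tori with hyperbolic directions see [9]. The expansion of the $p$-radius is a WKB construction, related to those for KAM tori [14] and to zero-temperature limits of Lagrangian systems [1]. We prove the KAM statement that we need.

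The paper is organized as follows. Section 2 collects notation and standard tools, and Section 3 recalls the joint spectral characteristics. Section 4 treats the finiteness property. Section 5 derives the expansion by constructing nearly optimal stochastic Lyapunov functions.

## 2. Mathematical Preliminaries

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\rho$ is the spectral radius. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $e(\theta)=(\cos\theta,\sin\theta)$, and $R_\alpha$ is the rotation by $\alpha$. A measurable set $\mathcal E\subset(0,\infty)$ has *density one at $0$* if $|\mathcal E\cap(0,t)|/t\to1$ as $t\to0$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.1. Smooth Sets of Matrices

For a compact convex set $\mathcal B\subset\mathbb R^{n\times n}$ let
$$h(\xi,x):=\max_{B\in\mathcal B}\xi^\top Bx .$$
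We consider two conditions.

- **B₁.** Where $\xi\ne0$ and $x\neq0$, the function $h$ is real analytic and its Hessian in $\xi$ has rank $n-1$.
- **B₂.** $\mathcal B$ has nonempty interior, and its boundary is a real analytic hypersurface with positive principal curvatures.

Under B₂ the support function $H$ of $\mathcal B$ is analytic off the origin, and its Hessian at $Y$ is positive semidefinite with kernel $\mathbb RY$. Since $h(\xi,x)=H(\xi x^\top)$, condition B₂ implies B₁. Full-dimensional ellipsoids satisfy B₂. The ball of the spectral norm has $h=\|\xi\|\|x\|$ and satisfies B₁. Both conditions are preserved by similarities and by nonzero scalar factors.

For $\mathcal M=A+\varepsilon\mathcal B$ we put
$$S(\xi,x):=\max_{M\in\mathcal M}\xi^\top Mx=\xi^\top Ax+\varepsilon h(\xi,x).$$
If $S$ is differentiable at $(\xi,x)$ and $M$ attains this maximum, then
$$Mx=\partial_1S(\xi,x),\qquad M^\top\xi=\partial_2S(\xi,x),\tag{1}$$
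because the nonnegative function $S(\xi,x)-\xi^\top Mx$ vanishes at that point.

### 2.2. Small Divisors

Let $f$ be $2\pi$-periodic, holomorphic on $|\operatorname{Im}\theta|<\sigma$, and real on $\mathbb R$. We write $\|f\|_\sigma$ for its supremum norm on this strip, $\|f\|_0$ for that on $\mathbb R$, and $\langle f\rangle$ for its mean. Given a frequency $\omega$, we write $f^\pm(\theta)=f(\theta\pm\omega)$.

Let $\Omega_\gamma$ be the set of $\omega$ such that
$$\operatorname{dist}(k\omega,2\pi\mathbb Z)\ge\frac{\gamma}{k\log^2(k+1)}\qquad(k\ge1).\tag{2}$$
Its complement in $[0,2\pi]$ has measure at most $C\gamma$. If $\omega\in\Omega_\gamma$ and $\langle f\rangle=0$, then Fourier series give a unique solution of $a^+-a=f$ with mean zero. For bounded $\sigma$ it satisfies
$$\|a\|_{\sigma-\delta}\le C\gamma^{-1}\delta^{-3}\|f\|_\sigma\qquad(0<\delta\le\sigma).\tag{3}$$
If $f$ is only $C^\infty$, then so is $a$.

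### 2.3. Laplace's Method

Let $\Phi$ and $g$ be smooth on a compact $N$-dimensional domain with smooth boundary. Suppose that $\Phi$ has a unique maximum, at a boundary point where its gradient is nonzero and its restriction to the boundary has negative definite Hessian. Then
$$\int e^{p\Phi}g\sim e^{p\max\Phi}\,p^{-(N+1)/2}\sum_{j\ge0}g_jp^{-j}\qquad(p\to\infty).\tag{4}$$
Each $g_j$ is linear in the derivatives of $g$ at the maximum, and $g_0$ is a positive multiple of the value of $g$ there. If the data depend smoothly on a parameter, then so do the $g_j$, and (4) is locally uniform. This follows by using coordinates in which $\max\Phi-\Phi=y_1+y_2^2+\dots+y_N^2$ with $y_1\ge0$; see [26, Chapter IX].

## 3. Joint Spectral Characteristics

For a compact set $\mathcal M\subset\mathbb R^{n\times n}$ define
$$\hat\rho(\mathcal M):=\lim_{k\to\infty}\max_{M_i\in\mathcal M}\|M_k\cdots M_1\|^{1/k},\qquad
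\beta_k(\mathcal M):=\max_{j\le k}\max_{M_i\in\mathcal M}\rho(M_j\cdots M_1)^{1/j}.$$
The sequence $\beta_k$ increases to $\hat\rho$ [3]. The set has the *finiteness property* if $\beta_k=\hat\rho$ for some $k$. In a continuous family of sets this is a Borel condition on the parameter.

Let $M,M_1,M_2,\dots$ be independent with a compactly supported distribution $\mu$. For real $p\ge1$ the *$p$-radius* is
$$\rho_{p,\mu}:=\lim_{k\to\infty}E\big[\|M_k\cdots M_1\|^p\big]^{1/pk}.$$

**Proposition 3.1.** *It holds that $\rho_{p,\mu}\to\hat\rho(\operatorname{supp}\mu)$ as $p\to\infty$* [19, Theorem 2.8]. *If $p$ is an even integer, then $\rho_{p,\mu}^p=\rho(E[M^{\otimes p}])$* [20, 22].

The second part of the next lemma is the stochastic Lyapunov criterion of [21].

**Lemma 3.2.** *Let $f\geq0$ be a nonzero Borel function on $\mathbb R^n$ that is positively homogeneous of degree $p$ and bounded on the unit sphere, and let $\kappa>0$.*

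1. *If $E[f(Mx)]\ge\kappa f(x)$ for all $x$, then $\rho_{p,\mu}^p\ge\kappa$.*
2. *If $E[f(Mx)]\le\kappa f(x)$ and $f(x)\ge c\|x\|^p$ for all $x$, then $\rho_{p,\mu}^p\le\kappa$.*

*Proof.* Iterate the inequality. In the first case start from a point with $f(x)>0$. In the second case sum over a basis. ∎

## 4. Finiteness Property of Small Smooth Sets

Count eigenvalues with multiplicity. We say that $A$ is of *real type* if it has exactly one eigenvalue of maximal modulus. We say that it is of *complex type* if it has exactly two and they are not real. Almost every matrix is of one of these types. Our first main result is the following.

**Theorem 4.1.** *Let $\mathcal B$ satisfy* B₁ *and let $\mathcal M=A+\varepsilon\mathcal B$.*

1. *If $A$ is of real type, then $\hat\rho(\mathcal M)=\beta_1(\mathcal M)$ for all sufficiently small $\varepsilon>0$.*
2. *For almost every $A$ of complex type there is a set $\mathcal E(A)$ of density one at $0$ with the following property. For each $\varepsilon\in\mathcal E(A)$ there are $c,C>0$ such that*
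$$\frac{c}{k^4\log^4k}\le\hat\rho(\mathcal M)-\beta_k(\mathcal M)\le\frac{C\log^4k}{k^4}\qquad(k\ge2).\tag{5}$$
*In particular, $\mathcal M$ does not have the finiteness property.*

In the second case the proof produces extremal trajectories that move by an irrational rotation along an analytic closed curve. In both cases it produces an extremal norm that is $C^\infty$ off the origin.

**Corollary 4.2.** *Let $\mathcal B$ satisfy* B₁ *and let $A$ be a random matrix with a density. As $\varepsilon\to0$, the probability that $A+\varepsilon\mathcal B$ has the finiteness property tends to the probability that $A$ is of real type.*

**Example 4.3.** Let $A$ have independent standard Gaussian entries and let $\mathcal M=\{M:\|M-A\|\le\varepsilon\}$. For $n=2$ the limit in Corollary 4.2 is $1/\sqrt2$ [8]. As $n\to\infty$ this limit tends to $0$. Indeed, $\rho(A)-\sqrt n$ tends to infinity in probability, whereas the largest real eigenvalue is $\sqrt n+O(1)$ in probability [23].

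The method also applies when there are only a few uncertain parameters.

**Theorem 4.4.** *For every $n\ge2$ and $N\ge2$, the tuples $(A,B_1,\dots,B_N)$ of real $n\times n$ matrices for which*
$$\Big\{A+\sum_{i=1}^Nu_iB_i:\ \sum_{i=1}^Nu_i^2\le1\Big\}$$
*does not have the finiteness property form a set of positive Lebesgue measure.*

The rest of this section proves these statements.

### 4.1. Invariant Circles

The matrices of complex type are those of the form
$$A=rP(R_\alpha\oplus D)P^{-1},\qquad r>0,\quad P\in GL_n(\mathbb R),\quad \|D\|<1,\quad 0<\alpha<\pi .$$
The map $(r,P,D,\alpha)\mapsto A$ is a submersion, because $R_\alpha$ has distinct eigenvalues and shares none with $D$. It therefore suffices to prove statements for almost every parameter.

Fix a compact set of parameters $\mathcal Q=\mathcal Q'\times I$, where $I$ is an interval of values of $\alpha$. Replacing $\mathcal M$ by $r^{-1}P^{-1}\mathcal MP$, we assume that $A=R_\alpha\oplus D$. The transformed set $\mathcal B$ does not depend on $\alpha$. In place of B₁, this subsection needs only the following condition.

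- **H.** For all parameters in $\mathcal Q$, the function $h$ is real analytic near the points $\big((e(\theta+\alpha),0),(e(\theta),0)\big)$, $\theta\in\mathbb T$.

In this subsection constants depend only on $\mathcal B$ and $\mathcal Q$. We take $\varepsilon$ sufficiently small and put $\gamma:=\varepsilon^{1/10}$. When $n=2$, all variables in $\mathbb R^{n-2}$ are absent.

**Proposition 4.5.** *Assume* H. *There is a Borel set of pairs (parameter, $\varepsilon$), called good, such that for each small $\varepsilon$ the parameters in $\mathcal Q$ that are not good have measure at most $C\varepsilon^{1/10}$. For every good pair there are $\omega\in\Omega_\gamma$, $\lambda>0$, and analytic maps $X,\Xi:\mathbb T\to\mathbb R^n$ with*
$$\partial_1S(\Xi^+,X)=\lambda X^+,\quad\partial_2S(\Xi^+,X)=\lambda\Xi,\quad\Xi^\top X=1,\quad\Xi^\top X'=0.\tag{6}$$
*Moreover $|\omega-\alpha|+|\lambda-1|\le C\sqrt\varepsilon$, and $X$ and $\Xi$ are within $C\sqrt\varepsilon$ of $(e(\theta),0)$ in $C^4$.*

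We obtain (6) from a variational problem. For $w=(\vartheta,\zeta)$ with $\zeta=(s,y,u)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R^{n-2}$, put
$$x(w)=(e(\vartheta),y),\qquad\eta(w)=(e(\vartheta+\alpha+s),u).$$
With $t:=\bar\vartheta-\vartheta-\alpha$, define
$$\begin{aligned}L(w,\bar w;\alpha)&:=\log S(\eta(w),x(w))-\log\big(\eta(w)^\top x(\bar w)\big)\\&=\log\big(\cos s+u^\top Dy+\varepsilon h(\eta,x)\big)-\log\big(\cos(t-s)+u^\top\bar y\big).\end{aligned}$$
By H there is $\sigma_0>0$ such that $L$ is bounded and holomorphic for $|\operatorname{Im}\vartheta|<5\sigma_0$, for $(t,\zeta,\bar\zeta)$ in a fixed neighborhood of $0$, and for $\alpha$ near $I$. There $L=L^0+O(\varepsilon)$, where $L^0$ depends only on $(t,\zeta,\bar\zeta)$ and
$$L^0=\tfrac12t^2-ts+u^\top(Dy-\bar y)+\text{terms of higher order}.\tag{7}$$

Fix a point of $\mathcal Q'$ and a frequency $\omega\in\Omega_\gamma\cap I$, and regard $\alpha$ as an unknown. A *state* is a pair $\mathbf w=(w,\alpha)$, where $w(\theta)-(\theta,0)$ is periodic and $\langle\vartheta-\theta\rangle=0$. A *variation* $\dot{\mathbf w}=(\dot w,\dot\alpha)$ is a difference of two states. We put
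$$|\dot{\mathbf w}|_\sigma:=|\dot\alpha|+\|\dot w\|_\sigma+\|\dot w'\|_\sigma,\qquad\mathbf w_0:=((\theta,0),\omega).$$
Let $F$ and $G$ be the gradients of $L$ in its first and second arguments, evaluated at $(w,w^+)$. We shall solve
$$Z:=F+G^-=0,\qquad J:=\langle G\cdot w'^+\rangle=0.\tag{8}$$

A dot will also denote the derivative in the direction $\dot{\mathbf w}$. Write $\dot w=aw'+b$, where $a$ is scalar and $b$ has no $\vartheta$-component, and define
$$\mathcal A\dot{\mathbf w}:=\big(w'\cdot\dot Z-Z'\cdot\dot w,\ \ (\dot Z-aZ')_\zeta,\ \ \dot J\big).$$

**Lemma 4.6.** *Let $\sigma_0\le\sigma\le4\sigma_0$ and $|\mathbf w-\mathbf w_0|_\sigma\le\sqrt\varepsilon$. The first component of $\mathcal A\dot{\mathbf w}$ always has mean zero. If $\langle f\rangle=0$, then $\mathcal A\dot{\mathbf w}=(f,g,j)$ has a unique solution, and*
$$|\dot{\mathbf w}|_{\sigma-\delta}\le C\gamma^{-2}\delta^{-7}\big(\|f\|_\sigma+\|g\|_\sigma+|j|\big)\qquad(0<\delta\le\sigma).$$

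*Proof.* Let $\Pi:=\dot G\cdot w'^+-G'\cdot\dot w^+$. The symmetry of the Hessian of $L$ gives
$$\dot F\cdot w'+\dot G\cdot w'^+=F'\cdot\dot w+G'\cdot\dot w^++\dot\alpha(\partial_\alpha L)'.$$
This identity and an integration by parts show that
$$w'\cdot\dot Z-Z'\cdot\dot w=\Pi^--\Pi+\dot\alpha(\partial_\alpha L)',\qquad\dot J=\langle\Pi\rangle.\tag{9}$$
The first assertion follows.

Put $d:=a^+-a$, so that $(\dot w,\dot w^+)=a(w',w'^+)+(b,\,dw'^++b^+)$. Then $\dot F=aF'+\hat F$ and $\dot G=aG'+\hat G$, where $(\hat F,\hat G)$ is the derivative of the gradient of $L$ in the direction $(b,\,dw'^++b^+;\dot\alpha)$. Hence
$$\Pi=(\hat G-dG')\cdot w'^+-G'\cdot b^+,\qquad\dot Z-aZ'=\hat F+(\hat G-dG')^-.$$
These expressions involve $a$ only through $d$. They act on $(d,b,\dot\alpha)$ by multiplications and shifts.

For $\varepsilon=0$ and $\mathbf w=\mathbf w_0$, formula (7) gives $(\Pi,(\dot Z-aZ')_\zeta)=\mathcal K_0(d-\dot\alpha,b)$, where
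$$\mathcal K_0(t,b):=\big(t-b_s,\ -t,\ D^\top b_u-b_u^-,\ Db_y-b_y^+\big).$$
Shifts are isometries and $\|D\|<1$, so $\mathcal K_0$ has a uniformly bounded inverse on every strip and on $\mathbb R$. In general we therefore have
$$\big(\Pi,(\dot Z-aZ')_\zeta\big)=\mathcal K(d-\dot\alpha,b)+\dot\alpha\,\kappa,\tag{10}$$
where $\mathcal K-\mathcal K_0$ and $\kappa$ are $O(\sqrt\varepsilon)$ at all widths up to $\sigma$. In particular $\mathcal K^{-1}$ is uniformly bounded.

Normalize the data to have norm one. By (9), the first and third equations are equivalent to $\Pi=\Pi_0+\dot\alpha\Pi_1$, where
$$\Pi_0^--\Pi_0=f,\quad\langle\Pi_0\rangle=j,\qquad\Pi_1^--\Pi_1=-(\partial_\alpha L)',\quad\langle\Pi_1\rangle=0.$$
Since $\|(\partial_\alpha L)'\|_\sigma\le C\sqrt\varepsilon$, estimate (3) gives $\|\Pi_0\|_0\le C/\gamma$ and $\|\Pi_1\|_0\le C\sqrt\varepsilon/\gamma$.

Now (10) determines $(d,b)$ in terms of $\dot\alpha$. The requirement $\langle d\rangle=0$ is a scalar linear equation in which $\dot\alpha$ has the coefficient $1+O(\sqrt\varepsilon/\gamma)$. It determines $\dot\alpha$ and gives $|\dot\alpha|\le C/\gamma$. By (3) and (10),
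$$\|(d,b)\|_{\sigma-\delta/3}\le C\gamma^{-1}\delta^{-3}.$$
Finally, $a$ is determined by $a^+-a=d$ and $\langle a\vartheta'\rangle=0$. A second use of (3), followed by Cauchy's estimate for $\dot w'$, proves the bound. ∎

*Proof of Proposition 4.5.* **Existence.** We have $\langle w'\cdot Z\rangle=\langle L(w,w^+)'\rangle=0$. Thus Lemma 4.6 solves $\mathcal A\dot{\mathbf w}=-(w'\cdot Z,Z_\zeta,J)$, and the solution satisfies
$$w'\cdot(Z+\dot Z)=Z'\cdot\dot w,\qquad(Z+\dot Z)_\zeta=aZ'_\zeta,\qquad J+\dot J=0.$$
Call $\mathsf e:=\|Z\|_\sigma+|J|$ the error of $\mathbf w$. Since $w'$ is close to $(1,0)$, Cauchy's estimate and Taylor's formula show that $\mathbf w+\dot{\mathbf w}$ has error at most $C\gamma^{-4}\delta^{-14}\mathsf e^2$ at width $\sigma-\delta$.

Start from $\mathbf w_0$ at width $4\sigma_0$, where $\mathsf e_0\le C\varepsilon$, and iterate with $\delta_i=2^{-i-1}\sigma_0$. As $\gamma^{-4}\varepsilon$ is small, induction gives $\mathsf e_i\le2^{-14i}\mathsf e_0$. The $i$th correction is at most $C2^{-7i}\gamma^{-2}\varepsilon$, so the hypothesis of Lemma 4.6 persists. The iterates converge to a solution $\mathbf w=(w,\alpha(\omega))$ of (8) with
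$$|\mathbf w-\mathbf w_0|_{3\sigma_0}\le C\varepsilon^{4/5}.\tag{11}$$

**Measure.** Let $(\tilde w,\tilde\alpha)$ be the solution for another frequency $\omega+\tau\in\Omega_\gamma\cap I$. Regard $(\tilde w,\tilde\alpha-\tau)$ as a state for the frequency $\omega$.

By (11), subtracting $\tau$ from both the frequency and $\tilde\alpha$ changes the arguments $t,\zeta,\bar\zeta$ in (8), and also $\tilde w'^+$, by $O(\varepsilon^{4/5}|\tau|)$. The remaining dependence of $L$ on $\vartheta$ and $\alpha$ is of order $\varepsilon$. Hence this state has error at most $C\varepsilon^{4/5}|\tau|$ at width $\sigma_0$.

Let $\mathbf y:=(\tilde w,\tilde\alpha-\tau)-\mathbf w$. Taylor's formula at the exact solution $\mathbf w$ and Lemma 4.6 give
$$|\mathbf y|_0\le C\gamma^{-2}\big(\varepsilon^{4/5}|\tau|+|\mathbf y|_{\sigma_0}^2\big).$$
By the three lines theorem, $|\mathbf y|_{\sigma_0}^2\le|\mathbf y|_0|\mathbf y|_{2\sigma_0}\le C\varepsilon^{4/5}|\mathbf y|_0$. Absorbing this term, we obtain
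$$|\alpha(\omega+\tau)-\alpha(\omega)-\tau|\le C\varepsilon^{3/5}|\tau|.$$
The image of $\Omega_\gamma\cap I$ under $\alpha(\cdot)$ therefore has measure at least $|I|-C\gamma$. By (11) it covers $I$ except for a set of measure at most $C\gamma$.

Call a pair good if, for some $\omega\in\Omega_\gamma\cap I$, the equations (8) have a solution with the given $\alpha$ and with $|\mathbf w-\mathbf w_0|_{3\sigma_0}\le\sqrt\varepsilon$. By Montel's theorem this condition is closed for $\varepsilon>0$. Fubini's theorem gives the asserted bound on the measure.

**The equations (6).** Let $x(\theta)$, $\eta(\theta)$ and $\ell(\theta):=L(w,w^+)$ correspond to such a solution. The $(s,u)$-components of $Z=0$ say that
$$\frac{\partial_1S(\eta,x)}{S(\eta,x)}-\frac{x^+}{\eta^\top x^+}$$
is orthogonal to $\partial_s\eta$ and $\partial_u\eta$. By Euler's identity this vector is also orthogonal to $\eta$, so it vanishes.

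In the same way, the $(\vartheta,y)$-components show that $\partial_2S(\eta,x)/S(\eta,x)$ equals $\xi:=\eta^-/((\eta^-)^\top x)$. By homogeneity,
$$\partial_1S(\xi^+,x)=e^\ell x^+,\qquad\partial_2S(\xi^+,x)=e^\ell\xi,\qquad\xi^\top x=1.$$
The equation $J=0$ reads $\langle\xi^\top x'\rangle=0$, so $\xi^\top x'$ has a periodic primitive $\psi$ of mean zero. Differentiating $S(\xi^+,x)=e^\ell$ gives $\ell'=\psi'-\psi'^+$. Thus $\ell=\psi-\psi^++\log\lambda$ for a constant $\lambda$.

The maps $X:=e^{-\psi}x$ and $\Xi:=e^\psi\xi$ satisfy (6), and Cauchy's estimates give the stated bounds. ∎

### 4.2. Extremal Norms

We first put matrices of real type in the same form. After a similarity and a scaling we have $A=1\oplus D$ with $\|D\|<1$. For small $\varepsilon$, let $M_*\in\mathcal M$ maximize the eigenvalue near $1$, and call the maximum $\lambda$. Let $x_*$ and $\xi_*$ be right and left eigenvectors near the first basis vector, with $\xi_*^\top x_*=1$.

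Since $\mathcal M$ is convex, the first order condition says that $M_*$ maximizes $\xi_*^\top Mx_*$. Let $\theta$ range over $\{\pm1\}$, let the shift $f\mapsto f^+$ be the identity, and put $X(\pm1)=\pm x_*$ and $\Xi(\pm1)=\pm\xi_*$. Under B₁, formula (1) gives the first three equations of (6). The last one is void.

Now consider either a matrix of real type under B₁ or a good pair under H, with $\varepsilon$ small. Let $\Gamma$ be the image of $X$. Let $\Delta(x,\bar x)$ be the distance from $(x,\bar x)$ to the set of pairs $(X(\theta),X^+(\theta))$.

**Proposition 4.7.** *There is a positively homogeneous convex function $v$, smooth and positive off the origin, with $v(X)=1$ and $\nabla v(X)=\Xi$, that has the following property. Write $\Sigma=\{v=1\}$ and $[x]=x/v(x)$. For $x\in\Sigma$ and $M\in\mathcal M$ with $Mx\ne0$,*
$$v(Mx)\le\lambda\exp\big(-c\,\Delta(x,[Mx])^2\big).\tag{12}$$
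*Moreover $\hat\rho(\mathcal M)=\lambda$.*

*Proof.* Use coordinates $x=r\,(X(\theta)+(0,z))$, where $r>0$ and $z$ lies in the space on which $D$ acts. Let $\chi(z)$ be an even cutoff function that equals $1$ near $0$, and put
$$v(x):=\|x\|+\chi(z)\Big(\Xi(\theta)-\frac{X(\theta)}{\|X(\theta)\|}\Big)^{\!\top}x .$$
The last two equations of (6) give $v(X)=1$ and $\nabla v(X)=\Xi$. On the unit sphere, $v$ is within $C\sqrt\varepsilon$ of the Euclidean norm in $C^3$. Hence $v$ is convex, and $\nabla v$ maps $\Sigma$ diffeomorphically onto the dual sphere $\Sigma^*$, which is $C^2$-close to the Euclidean sphere.

Consider $S$ on $\Sigma^*\times\Sigma$. By (6), the points $(\Xi^+,X)$ are critical, with value $\lambda$.

For $\varepsilon=0$, on the Euclidean spheres, $S$ has maximum $1$. Parametrize directions by $\eta(w)$ and $x(w)$, omitting $s$ in the real case. The maximum is attained exactly where $(s,y,u)=0$, and there
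$$S=1-\tfrac12\big(s^2+\|y\|^2+\|u\|^2\big)+u^\top Dy+\text{terms of higher order}.$$
The quadratic part is negative definite.

Thus, for small $\varepsilon$, the function $S$ is uniformly strictly concave in $(s,y,u)$ on each slice $\vartheta=\text{const}$ of a fixed tube. Each slice contains one of the critical points above. Outside the tube, $S\le1-c$. It follows that
$$S(\xi,x)\le\lambda-c\min_\theta\big\|(\xi,x)-(\Xi^+(\theta),X(\theta))\big\|^2\qquad\text{on }\Sigma^*\times\Sigma.$$
Take $\xi=\nabla v(Mx)$. Then $v(Mx)=\xi^\top Mx\le S(\xi,x)$, which proves (12).

In particular $\hat\rho(\mathcal M)\le\lambda$. Conversely, let $M(\theta)\in\mathcal M$ attain $S(\Xi^+,X)$. By (1) and (6) we have $M(\theta)X(\theta)=\lambda X^+(\theta)$, so $\hat\rho(\mathcal M)\ge\lambda$. ∎

It follows that $v(x)+v(-x)$ is a smooth extremal norm. From now on constants may depend on $A$ and $\varepsilon$.

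**Lemma 4.8.** *Assume* B₁. *Near the set $\{\Delta=0\}$ in $\Sigma\times\Sigma$, the formula*
$$\lambda e^{-\Lambda(x,\bar x)}=\max\{t>0:\ t\bar x\in\mathcal Mx\}$$
*defines a smooth function $\Lambda$, and $c\Delta^2\le\Lambda\le C\Delta^2$.*

*Proof.* The matrix $\partial_1^2S(\Xi^+,X)$ has kernel $\mathbb R\Xi^+$, which is transverse to $\Sigma^*$. Its range is $(\Xi^+)^\perp$, which is the tangent space of $\Sigma$ at $X^+$. By the implicit function theorem, the equation $[\partial_1S(\xi,x)]=\bar x$ has a smooth solution $\xi(x,\bar x)\in\Sigma^*$.

By (1), the point $\partial_1S(\xi,x)$ lies in $\mathcal Mx$ and maximizes $\xi$ there. Since $\xi^\top\bar x>0$, it is the farthest point of $\mathcal Mx$ on the ray through $\bar x$. Hence $\Lambda$ is smooth.

The lower bound is (12). The upper bound holds because $\Lambda$ is smooth, nonnegative, and zero where $\Delta=0$. ∎

### 4.3. Periodic Products

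We return to complex type and introduce a nondegeneracy condition.

- **N.** The function $\phi(\theta):=h\big((e(\theta+\alpha),0),(e(\theta),0)\big)$ is not a trigonometric polynomial of degree at most two.

**Proposition 4.9.** *Assume* H *and fix a parameter satisfying* N. *For all sufficiently small $\varepsilon$ that form a good pair with it, the lower bound in (5) holds. Under* B₁ *the upper bound also holds.*

*Proof.* For small good $\varepsilon$, no single $M\in\mathcal M$ satisfies $MX=\lambda X^+$ for all $\theta$. Otherwise $B=(M-A)/\varepsilon$ would satisfy $(\Xi^+)^\top BX=h(\Xi^+,X)$ for all $\theta$, and a limit of such matrices as $\varepsilon\to0$ would contradict N. Fix such an $\varepsilon$.

Let $Q=M_k\cdots M_1$ have $\rho(Q)=\lambda^ke^{-kg}>0$. We bound $g$ from below.

Suppose first that a real eigenvalue attains $\rho(Q)$. Start from an eigenvector $x_0\in\Sigma$, extend the $M_j$ periodically, and put $x_j=[M_jx_{j-1}]$. Then $x_{2k}=x_0$.

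Let $\Delta_j=\Delta(x_j,x_{j+1})$, attained at the angle $\theta_j$, with indices modulo $2k$. Multiplying the inequalities (12) gives $c\sum_j\Delta_j^2\le2kg$. Since $X$ is an embedding, $\theta_j+\omega$ and $\theta_{j+1}$ are at distance at most $C(\Delta_j+\Delta_{j+1})$ in $\mathbb T$. Summing around the cycle, we obtain
$$\operatorname{dist}(2k\omega,2\pi\mathbb Z)\le C\sum_j\Delta_j\le Ck\sqrt g .$$
By (2), $g\ge ck^{-4}\log^{-4}(k+1)$.

Suppose next that a non-real eigenvalue attains $\rho(Q)$. We claim that $kg\ge c$. If not, take a sequence of such products with $kg\to0$. Along a subsequence, $\lambda^{-k}Q$ tends to a matrix $Q_\infty$, the corresponding invariant planes tend to a plane $V$, and the first factors $M_1$ tend to some $M\in\mathcal M$.

The restriction of $Q_\infty$ to $V$ has determinant one and maps $\{v\le1\}\cap V$ into itself. It therefore maps this set onto itself and preserves $v$ on $V$. Since
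$$v(Q_\infty x)\le v(Mx)/\lambda\le v(x),$$
we get $v(Mx)=\lambda$ on the circle $\Sigma\cap V$. By (12) this circle lies in $\Gamma$, so it equals $\Gamma$, and $MX=\lambda X^+$ for all $\theta$. This was excluded above. The two cases prove the lower bound.

For the upper bound, Dirichlet's theorem gives $j\le k$ with $\operatorname{dist}(j\omega,2\pi\mathbb Z)\le2\pi/k$. By (2), $j\ge ck/\log^2k$. Hence $j(\omega+\tau)\in2\pi\mathbb Z$ for some $|\tau|\le Ck^{-2}\log^2k$.

For large $k$, Lemma 4.8 provides for each $\theta$ a matrix of $\mathcal M$ that maps $X(\theta)$ to a multiple of $X(\theta+\omega+\tau)$, with factor at least $\lambda e^{-C\tau^2}$. After $j$ such steps the orbit closes. Therefore $\beta_k\ge\lambda e^{-C\tau^2}$. ∎

**Lemma 4.10.** *Under* B₁, *almost every parameter satisfies* N.

*Proof.* In terms of the original set $\mathcal B$,
$$r\phi(\theta)=h\big(P^{-\top}(e(\theta+\alpha),0),\ P(e(\theta),0)\big).$$
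The Fourier coefficients of this function are analytic in $(P,\alpha)$. If N failed on a set of positive measure, it would fail on a whole component of $GL_n(\mathbb R)\times(0,\pi)$.

In that component take $\alpha=\pi/4$ and $P=\operatorname{diag}(1,\pm\delta,1,\dots,1)$. As $\delta\downarrow0$, the function $\delta r\phi(\theta)$ tends uniformly to
$$\max_{B\in\mathcal B}\big(\pm B_{21}\sin(\theta+\pi/4)\cos\theta\big).$$
The rank condition in B₁ shows that $B_{21}$ is not constant on $\mathcal B$, so this limit has a corner at $\theta=\pi/2$. It cannot be a limit of trigonometric polynomials of degree two. ∎

*Proof of Theorem 4.1 and Corollary 4.2.* For real type, Proposition 4.7 gives $\hat\rho(\mathcal M)=\lambda=\rho(M_*)$.

For complex type, cover the parameter space by countably many sets $\mathcal Q$. For a parameter in $\mathcal Q$, let $b_i$ be the proportion of $\varepsilon\in[2^{-i},2^{1-i}]$ that are not good. By Proposition 4.5, $\int_{\mathcal Q}b_i\le C2^{-i/10}$. Hence $b_i\to0$ almost everywhere, and the good values of $\varepsilon$ then have density one at $0$. Let $\mathcal E(A)$ consist of the sufficiently small ones. Proposition 4.9 and Lemma 4.10 complete the proof of the theorem.

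The same two results show that the indicator of the event "the pair is good and $\mathcal M$ has the finiteness property" tends to zero almost everywhere on $\mathcal Q$ as $\varepsilon\to0$. The measure of the parameters that are not good also tends to zero. The corollary follows by dominated convergence. ∎

*Proof of Theorem 4.4.* Let $\mathcal B=\{\sum u_iB_i:\|u\|\le1\}$, so that $h=(\sum_i(\xi^\top B_ix)^2)^{1/2}$. Take
$$A=B_1=R_\alpha\oplus0,\qquad B_2=R_\alpha\operatorname{diag}(1,-1)\oplus0,\qquad B_i=0\quad(i>2).$$
Then $\phi(\theta)=(1+\cos^22\theta)^{1/2}$ is positive, nonconstant, and of period $\pi/2$. Thus H and N hold for all nearby $B_i$ and all parameters in a small set $\mathcal Q$ with nonempty interior.

By Propositions 4.5 and 4.9, for each such choice of the $B_i$ the finiteness property fails on a set of pairs $(A,\varepsilon)$ of positive measure. By Fubini's theorem, for some fixed $\varepsilon$ it fails on a set of tuples of positive measure. Replace each $B_i$ by $\varepsilon B_i$. ∎

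## 5. Limit Formula to All Orders

By Theorem 4.1, finite products do not achieve an order higher than four for a typical small smooth set of complex type. Our second main result shows that Kronecker powers achieve every order.

**Theorem 5.1.** *Let $\mathcal B$ satisfy* B₂. *Let $A$ be of real type and $\varepsilon$ sufficiently small, or let $A$ be as in part 2 of Theorem 4.1 and $\varepsilon\in\mathcal E(A)$ sufficiently small. Let $\mu$ be a probability distribution on $\mathcal M=A+\varepsilon\mathcal B$ whose density is positive and $C^\infty$ up to the boundary. Then there are real numbers $c_0>0,c_1,c_2,\dots$ such that, for every $m\ge1$,*
$$\rho_{p,\mu}^p=\hat\rho(\mathcal M)^p\,p^{-(n^2+1)/2}\Big(\sum_{j<m}c_jp^{-j}+O(p^{-m})\Big)\qquad(p\to\infty).$$

No invariant cone is assumed. The scalar prototype of this expansion is the example in [21], where the uniform distribution on $[0,1]$ has $\rho_{p,\mu}^p=1/(p+1)$.

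**Corollary 5.2.** *Under the assumptions of Theorem 5.1, put*
$$g(p):=\frac1p\log\Big(p^{(n^2+1)/2}\rho\big(E[M^{\otimes p}]\big)\Big).$$
*For every $m\ge1$, as $p\to\infty$ through even integers,*
$$\log\hat\rho(\mathcal M)=\sum_{i=1}^m\frac{(-1)^{m-i}\,i^m}{i!\,(m-i)!}\,g(ip)+O(p^{-m}).$$

*Proof.* By Proposition 3.1 and Theorem 5.1, $g(p)$ has an expansion in powers of $1/p$ with constant term $\log\hat\rho(\mathcal M)$. The displayed weights are those of Richardson extrapolation. They sum to one and annihilate $i^{-j}$ for $1\le j<m$. ∎

### 5.1. Construction of Stochastic Lyapunov Functions

The function $v^p$ has the right exponential growth rate, but it does not capture the constants $c_j$. We first correct $v$ so that it solves the Bellman equation exactly near $\Gamma$.

Near $\Gamma$ use the coordinates $q=(\theta,z)\mapsto[X(\theta)+(0,z)]$ on $\Sigma$. Write $\Lambda$ as a function of $(\theta,z,t,\bar z)$, where now $t=\bar\theta-\theta-\omega$. Lemma 4.8 says that
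$$c\big(\|z\|^2+t^2+\|\bar z\|^2\big)\le\Lambda\le C\big(\|z\|^2+t^2+\|\bar z\|^2\big).\tag{13}$$
For real type we omit $\theta$ and $t$, and we take all functions on $\Sigma$ to be even.

**Lemma 5.3.** *Near $\Gamma$ there are a smooth function $U$ with $c\|z\|^2\le U\le C\|z\|^2$ and a smooth map $T$ with $T(X)=X^+$ that have the following properties.*

1. *The minimum of $\Lambda(q,\bar q)+U(\bar q)$, over $\bar q$ in a neighborhood of $Tq$ of fixed size, equals $U(q)$ and is attained only at $\bar q=Tq$. In particular $U\circ T\le(1-c)U$.*
2. *Let $V_\delta:=\{U<\delta\}$ with $\delta$ small. For every $g\in C^\infty(V_\delta)$ there are a constant $\bar g$ and a function $a\in C^\infty(V_\delta)$ with $a-a\circ T=g-\bar g$.*

*Proof.* Given $q=(\theta_0,z_0)$ and a sequence $\mathbf d=(t_j,z_{j+1})_{j\ge0}$, put
$$\theta_j=\theta_0+j\omega+\sum_{i<j}t_i,\qquad\Lambda_j=\Lambda(\theta_j,z_j,t_j,z_{j+1}),\qquad\mathcal F(q,\mathbf d)=\sum_{j\ge0}\Lambda_j .$$
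For $0<\kappa<1$ let $\mathcal X$ be the Hilbert space of sequences with $\sum_j\kappa^{-2j}\|\mathbf d_j\|^2<\infty$. The partial derivatives of $\mathcal F$ with respect to $t_j$ and $z_{j+1}$ are
$$\partial_t\Lambda_j+\sum_{i>j}\partial_\theta\Lambda_i,\qquad\partial_{\bar z}\Lambda_j+\partial_z\Lambda_{j+1}.$$
For small $z_0$ and $\mathbf d$ they define a smooth map into $\mathcal X$. Indeed, every first derivative of $\Lambda$ is a linear form in $(z,t,\bar z)$ with smooth coefficients, and taking tail sums is a bounded operator on $\mathcal X$.

This map vanishes when $z_0=0$ and $\mathbf d=0$. Since $\partial_\theta\Lambda$ vanishes to second order, its derivative in $\mathbf d$ at such a point is a bounded symmetric band matrix. By (13) this matrix is uniformly positive definite on $\ell^2$. If $\kappa$ is close to $1$, conjugation by the weights changes it only slightly in norm, so it is also invertible on $\mathcal X$.

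The implicit function theorem now gives a locally unique critical point $\mathbf d(q)$, which is smooth in $q$. Put
$$U(q):=\mathcal F(q,\mathbf d(q)),\qquad Tq:=(\theta_1,z_1).$$
The bounds on $U$ follow from (13). By uniqueness, the shifted sequence is $\mathbf d(Tq)$. Hence $T^jq=(\theta_j,z_j)$ and $U(q)=\Lambda(q,Tq)+U(Tq)$.

By the chain rule, $Tq$ is a critical point of $\Lambda(q,\cdot)+U$. This function is uniformly strictly convex near $Tq$ when $q$ is near $\Gamma$, by (13) and because $U\ge0$ vanishes on $\Gamma$. This proves the first assertion.

For the second, let $\bar g$ be the mean of $g$ on $\Gamma$. Solve the equation on $\Gamma$ as in Section 2.2, and extend the solution independently of $z$. It remains to treat a function $g$ that vanishes on $\Gamma$.

Because $\mathbf d$ is smooth with values in $\mathcal X$, the functions $z_j$ and each of their derivatives in $q$ are $O(\kappa^j)$. Each derivative of $\theta_j$ is bounded in $j$. Therefore $a=\sum_{j\geq0}g\circ T^j$ converges locally uniformly with all derivatives, and it solves the equation. ∎

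*Proof of Theorem 5.1.* Put $\nu=(n^2+1)/2$ and $\mathcal Lf(x)=E[f(Mx)]$. We extend functions on $\Sigma$ to $\mathbb R^n$ by positive homogeneity of degree $p$.

**One step.** Let $M(\theta)$ be as in the proof of Proposition 4.7. Taylor's formula for $v$ and the positive curvature of $\mathcal B$ give, for $M\in\mathcal M$,
$$v(MX)\le(\Xi^+)^\top MX+C\|M-M(\theta)\|^2\le\lambda-\Big(\frac c\varepsilon-C\Big)\|M-M(\theta)\|^2.\tag{14}$$
In this inequality $c$ and $C$ do not depend on $\varepsilon$, and we assume $\varepsilon<c/C$.

For $x$ near $X(\theta)$ and $M$ in a fixed small neighborhood of $M(\theta)$, let
$$\Phi_x(M):=\log v(Mx)-U([Mx]).$$
For $x=X(\theta)$, inequality (14) and $U\ge0$ show that $\Phi_x$ has a nondegenerate boundary maximum at $M(\theta)$. Its gradient there is $\Xi^+X^\top/\lambda\ne0$.

Such a maximum persists and moves smoothly with $x$. By Lemmas 4.8 and 5.3, its value is $\log\lambda-U(x)$, and $[Mx]=Tx$ at the maximum. Outside the fixed neighborhood, (14) gives $v(Mx)\le\lambda e^{-c}$ for $x$ near $X(\theta)$.

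Choose $\delta$ small compared with this last constant, and so that the preceding statements hold on $V_{2\delta}$. Note that $T$ maps $V_\delta$ into a compact subset of $V_\delta$. For $a\in C^\infty(V_{2\delta})$, formula (4) therefore gives
$$\mathcal L\big(e^{-pU}a\,1_{V_\delta}\big)\sim\lambda^pp^{-\nu}e^{-pU}\sum_{j\ge0}p^{-j}\mathcal D_ja\qquad\text{uniformly on }V_\delta.$$
Here the $\mathcal D_j$ are linear operators on $C^\infty(V_{2\delta})$, and $\mathcal D_0a=b\cdot(a\circ T)$ for a smooth function $b>0$.

**Approximate eigenfunctions.** We choose smooth functions $a_j$ and constants $c_j$ such that
$$\sum_{i+j=l}\mathcal D_ia_j=\sum_{i+j=l}c_ia_j\qquad(l\ge0).$$
For $l=0$ the equation is $\log a_0-\log a_0\circ T=\log b-\log c_0$. Lemma 5.3 solves it with $a_0>0$ and $c_0>0$.

For $l\ge1$ put $a_l=a_0\tilde a$ and divide by $c_0a_0$. The equation becomes $\tilde a-\tilde a\circ T=g-c_l/c_0$, where $g$ is determined by the earlier steps. Lemma 5.3 applies again.

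Fix $m$ and put
$$f:=e^{-pU}1_{V_\delta}\sum_{j<m}a_jp^{-j},\qquad\kappa_p:=\lambda^pp^{-\nu}\sum_{j<m}c_jp^{-j}.$$
For large $p$ the function $f$ is positive on $V_\delta$, and
$$\mathcal Lf=\kappa_p\big(1+O(p^{-m})\big)f\qquad\text{on }V_\delta.\tag{15}$$
Since $f$ vanishes elsewhere on $\Sigma$, part 1 of Lemma 3.2 gives $\rho_{p,\mu}^p\ge\kappa_p(1-Cp^{-m})$.

**A global Lyapunov function.** By (12), for $x\in\Sigma$ and $M\in\mathcal M$ we have
$$v(Mx)\le\lambda e^{-\psi(x)},\qquad\psi(x):=c\operatorname{dist}(x,\Gamma)^2.$$
Choose $\tau>0$ with $\psi\ge2\tau$ on $\Sigma\setminus V_\delta$, and let
$$\tilde f:=f+e^{-p\tau}v^p .$$
Since $\tilde f\le Cv^p$, on $\Sigma\setminus V_\delta$ we have $\mathcal L\tilde f\le C\lambda^pe^{-p\tau}\tilde f$.

On $V_\delta$ the term $\mathcal Lf$ is controlled by (15). The remaining term is at most $\lambda^pe^{-p\tau}e^{-p\psi}$. Where $U\le\tau/2$, this is at most $C\lambda^pe^{-p\tau/2}f$. Where $U>\tau/2$, the function $\psi$ is bounded away from zero, so the term is at most $\lambda^pe^{-cp}\tilde f$.

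All these errors are exponentially small compared with $\kappa_p\tilde f$. Hence, for large $p$,
$$\mathcal L\tilde f\le\kappa_p(1+Cp^{-m})\tilde f$$
everywhere. Part 2 of Lemma 3.2 gives $\rho_{p,\mu}^p\le\kappa_p(1+Cp^{-m})$. Since $\lambda=\hat\rho(\mathcal M)$, the proof is complete. ∎

## 6. Conclusion and Discussion

For typical small analytic uncertainty sets, the leading eigenvalue of the nominal matrix decides whether the worst perturbation is constant or quasi-periodic. In the quasi-periodic case, finite products approach the joint spectral radius with order four and never reach it. In both cases, under B₂, the limit formula of [21] is the first term of a complete expansion, from which the joint spectral radius can be recovered to any order.

The results are perturbative. They say nothing about large $\varepsilon$ or about the excluded values of $\varepsilon$, and their constants depend on $A$ and $\varepsilon$. They also do not address Maesumi's conjecture for finite sets, where the function $h$ has corners. A natural next question is whether the coefficients $c_j$ satisfy Gevrey bounds when the density is analytic. Such bounds, with matching remainder estimates, could give a limit formula with a stretched exponential rate.
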